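# A Tight Quasi-Polynomial Approximation for Routing Delivery Robots with Few Depots, Robots, and Service Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A delivery robot carries one parcel at a time and returns to a depot after every customer. We study the routing problem of Schaudt, Clausen, and Klein, in which such robots collect profits subject to time windows and partial recharging. We assume the triangle inequality, integer time and battery data of polynomial size, and a charging rate that is a ratio of such integers. If the numbers of depots, robots, and distinct service times are at most polylogarithmic, we obtain a $(4/3+\varepsilon)$-approximation in quasi-polynomial time. Profits are arbitrary, and no constraint is relaxed. The factor is tight: for every $\varepsilon>0$, there is a constant number of depots for which the factor $4/3-\varepsilon$ is NP-hard, even with one robot, zero service times, and no need to recharge. If only the number of depots is polylogarithmic, we obtain a quasi-polynomial $3.2$-approximation for arbitrary fleets and service times.

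**Keywords:** Delivery Robots, Team Orienteering, Time Windows, Multiple Depots, Partial Recharging, Approximation Algorithm, Hardness of Approximation

## 1 Introduction

Small autonomous robots are being tested as a way to deliver parcels at times chosen by the recipients. A robot loads one parcel at a micro-depot, drives to the customer, and continues to the same or another micro-depot, where it may recharge. Schaudt et al. [20] model this process as a profit maximization problem and solve it by branch-and-price. Their instances have up to 288 customers but only four or six depots. The computing times grow quickly with the number of customers and the length of the time windows. This raises the question of how close to the optimum an algorithm can be guaranteed to come.

For general networks, the answer is discouraging. With a depot at every customer and a large battery, the problem becomes orienteering with time windows, which has no polynomial-time constant-factor approximation unless P = NP [8]. A robot network, however, has few depots, and the single-unit capacity forces every tour through them.

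We show that this structure changes the answer. Assume the triangle inequality, polynomially bounded integer data, and a polylogarithmic number of depots. Theorem 1 gives the following ratios in quasi-polynomial time, where "few" also means polylogarithmic.

| | few distinct service times | arbitrary service times |
|---|---|---|
| few robots | $4/3+\varepsilon$ | $8/3+\varepsilon$ |
| any number of robots | $1.9$ | $3.2$ |

Theorem 2 shows that every ratio below $4/3$ is NP-hard for some constant number of depots. The first entry is therefore optimal unless NP has quasi-polynomial algorithms. We do not claim that the other entries are optimal. The results concern worst-case guarantees, and the algorithm is not meant for direct implementation.

The number $4/3$ arises because a time window has two ends. Away from these ends, customers can be treated as interchangeable, and a dynamic program only has to count them. The program may still select a customer twice, once from each end of the window. Resolving this costs a quarter of the profit, and the lower bound shows that this loss cannot be avoided.

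Section 2 discusses related work, and Section 3 defines the problem. The algorithm is developed in Section 4 and the lower bound in Section 5. Section 6 lists open questions. The longer proofs are given in the appendices.

## 2 Literature Review

Our problem is related to electric vehicle routing, orienteering, and machine scheduling.

Schaudt et al. [20] introduce the problem and give a polynomial feasibility test for a fixed customer sequence. Desaulniers et al. [7] develop exact algorithms for electric vehicle routing with time windows. Neither work addresses approximation ratios. Jana and Mandal [16] approximate a drone scheduling problem with fixed delivery intervals and one energy budget per drone. Kumar et al. [17] classify the complexity of job scheduling with recharging. To our knowledge, no approximation guarantee has been given for the model of [20].

For orienteering with time windows, Bansal et al. [3] obtain the ratio $O(\log^2 n)$, and Chekuri and Pál [6] obtain a logarithmic ratio in quasi-polynomial time. Friggstad and Swamy [11] reach a constant ratio in almost quasi-polynomial time when there are only deadlines. The recent preprint [8] gives matching upper and lower bounds for general windows and rules out constant ratios. These works have no battery and do not exploit a small set of depots.

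With one depot and a large battery, our problem is non-preemptive weighted throughput maximization. The classical ratio is $2+\varepsilon$, due to Bar-Noy et al. [4] and Berman and DasGupta [5]. The closest algorithmic results are the following two. For unit profits, Armbruster et al. [1] obtain $4/3+\varepsilon$ in polynomial time and $5/4+\varepsilon$ in pseudo-polynomial time. Im et al. [15] use a quasi-polynomial dynamic program on a hierarchy of time intervals, with slightly faster machines. Our algorithm is slower than those of [1], but it covers arbitrary profits, several depots, and recharging, and it needs no extra speed.

We use several known tools. The exchange of customers in Appendix A is the linear grouping of Fernandez de la Vega and Lueker [10]. Rounding a linear program from the root of a tree downward follows work such as Gupta et al. [13], and the inequality behind the factor $3/4$ is familiar from Goemans and Williamson [12]. The extension to large fleets is the greedy covering argument of Hochbaum and Pathria [14]. The lower bound uses the covering gadget for label cover of Lund and Yannakakis [18] and Feige [9].

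## 3 Problem Description

There are $n$ customers, $d$ depots, and $m\le n$ robots. Customer $i$ has a rational profit $p_i\ge0$, a service time $\tau_i$, and a window $[l_i,u_i]$ for the start of service. Let $s$ be the number of distinct service times. Edges join every depot to every other node. Their travel times $c$ are symmetric and positive, and every edge is a shortest path between its ends. We set $c_{k,k}=0$.

A *trip* leads from a depot $k$ to a depot $h$. An empty trip has length and duration $c_{k,h}$. A trip serving $i$ has length $\lambda=c_{k,i}+c_{i,h}$ and duration $\Delta=\lambda+\tau_i$. If it departs at time $t$, then $t+c_{k,i}\in[l_i,u_i]$ is required.

A *tour* is a sequence of consecutive trips. It starts at any depot, at a time $t\ge0$, with a full battery of capacity $B$. A trip lowers the state of charge (SoC) by its length, and the SoC must remain nonnegative. Between trips, the SoC rises at rate $\alpha>0$ up to $B$. The goal is to find $m$ tours that maximize the profit of the served customers, each served at most once. We denote the optimum by OPT. Customers that no tour can serve are deleted, so $\max_i p_i\le\mathrm{OPT}$.

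All travel times, service times, window bounds, and $B$ are nonnegative integers, and $\alpha=\alpha_1/\alpha_2$ with positive integers $\alpha_1,\alpha_2$. Let $N\ge2$ be an upper bound on these integers and on $n$ and $d$. Running times omit a factor polynomial in the encoding length of the profits.

Let the trips of a tour have departure times $t_x$, durations $\Delta_x$, and lengths $\lambda_x$. Unrolling the SoC recursion shows that the battery constraint is equivalent to

$$\sum_{z=x}^{y}\lambda_z\le B+\alpha\Big(t_y-t_x-\sum_{z=x}^{y-1}\Delta_z\Big)\qquad\text{for all }x\le y. \tag{1}$$

**Observation 1.** *After multiplying all time data and $B$ by $\alpha_1$, some optimal solution has integer departure times.*

Indeed, for a fixed list of trips, every constraint bounds a variable $t_x$ or a difference $t_y-t_x$ by an integer. Such a system is totally unimodular.

We apply this scaling from now on. Then $B/\alpha$ is an integer, and so is $\lambda/\alpha$ for every trip. Let $T=O(N^2)$ be a power of two larger than $\max_i u_i+\max_i\tau_i+B$. We may assume that all trips end before $T$.

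## 4 Approximation Algorithm

The algorithm reserves time and energy for trips before it decides whom they serve. Subsection 4.1 shows that few kinds of reservations suffice. Subsection 4.2 optimizes over them.

### 4.1 Preliminary Remarks

Trip durations cannot simply be rounded up, since a trip may fit exactly between two valuable appointments. Instead, we exchange customers.

**Example 1.** *A robot at a single depot has 100 gaps between fixed appointments, of lengths $2,4,\dots,200$. They are filled by 100 customers with wide windows whose round trips have exactly these durations. We give up the ten longest round trips. We then shorten the ten longest gaps to 180, the next ten to 160, and so on. Nine gap sizes now accommodate the other 90 customers. For each size, it does not matter which of its ten customers uses which gap.*

In the following, intervals of time are identified with their integer points.

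**Definition 1.** *A* slot *is a tuple $(k,h,t,\Delta,\lambda)$ with depots $k,h$ and integers $t\ge0$, $\Delta\ge1$, $t+\Delta\le T$. Its* period *is $[t,t+\Delta)$. Write $\lambda(i)=c_{k,i}+c_{i,h}$. There are two kinds of slots.*

- *An* ordinary *slot has an integer $\lambda\le B$, and $c_{k,h}\le\min\{\lambda,\Delta\}$. It lowers the SoC by $\lambda$. Customer $i$* fits *it if*
$$\lambda(i)\le\lambda,\qquad \lambda(i)+\tau_i\le\Delta,\qquad t+c_{k,i}\in[l_i,u_i].$$
- *A* self-charging *slot has $\lambda=*$, $c_{k,h}\le B$, and $(1+1/\alpha)c_{k,h}\le\Delta$. It sets the SoC to zero. Customer $i$* fits *it if*
$$\lambda(i)\le B,\qquad (1+1/\alpha)\lambda(i)+\tau_i\le\Delta,\qquad t+\lambda(i)/\alpha+c_{k,i}\in[l_i,u_i].$$

In both cases, the last expression is the *service start*. It is an integer in the period. A *slot sequence* is feasible if consecutive depots match, the periods are disjoint and in order, and the SoC remains nonnegative. The SoC starts at $B$ and is recharged between slots. For ordinary slots, the battery condition is again (1).

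**Observation 2.** *Filling each slot of a feasible sequence with a fitting customer or an empty trip gives a feasible tour.*

In a self-charging slot, the robot first recharges for the length of the trip divided by $\alpha$. By induction, the true SoC at the start of each slot is at least the SoC of the sequence.

A *dyadic interval* has the form $[a2^r,(a+1)2^r)\subseteq[0,T)$. These intervals form a binary tree. The *canonical intervals* of customer $i$ are the maximal dyadic intervals inside $[l_i,u_i]$. They partition the window, and the parent of each contains $l_i$ or $u_i$. We therefore give each customer two *ports*, located at the times $l_i$ and $u_i$.

**Definition 2.** *A* pattern *consists of a dyadic interval $I\ne[0,T)$, called its* base*, and a family of slots with common $k,h,\Delta,\lambda$ whose start times form an interval. Each of their periods must meet $I$. A customer fits the pattern if it fits all its slots.*

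There are $N^{O(1)}$ patterns.

**Definition 3.** *A* $K$-plan *consists of*

- *a* menu *of at most $K$ patterns with base $I$, for each dyadic interval $I\ne[0,T)$;*
- *$m$ feasible slot sequences, in which a slot may be* marked *with one menu pattern that contains it;*
- *at most one* request *per port, for a menu pattern that the customer fits and whose base has a parent containing the time of the port.*

*For every pattern, the number of requests must equal the number of marked slots. The* value *is the total profit of the customers with at least one request. The plan is* proper *if no customer has two requests.*

Every plan gives a solution whose profit is its value. We match requests to marked slots pattern by pattern, keep one request per customer, and apply Observation 2. The next lemma provides the converse.

**Lemma 1.** *Let $1/\varepsilon\ge10$ be an integer.*

*(a) For some $K=O\big(m+d^2s\,\varepsilon^{-2}\log(N/\varepsilon)\big)$, there is a proper $K$-plan of value at least $(1-3\varepsilon)\mathrm{OPT}$.*

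*(b) For some $K=O\big((m+d^2)\varepsilon^{-3}\log^2(N/\varepsilon)\big)$, there is a proper $K$-plan of value at least $(1/2-4\varepsilon)\mathrm{OPT}$.*

The proof is given in Appendix A.

### 4.2 Dynamic Program and Rounding

For $t=0,\dots,T-1$, we list the following *events*: first the ports at time $t$, then the step from $t$ to $t+1$. Below each leaf $\{t\}$ of the dyadic tree, we attach a balanced binary tree whose leaves are these events in order. The resulting tree has depth $O(\log N)$.

A marked slot is *counted* at the first time of its period that lies in the base of its pattern. The *status* of a robot is either its depot and SoC, or a slot in progress together with its mark and the SoC at its end. Every SoC is a multiple of $1/\alpha_2$, so there are $N^{O(1)}$ statuses.

**Definition 4.** *A* state *of a tree node $v$ specifies*

- *the menus of all dyadic intervals whose parent is a proper ancestor of $v$;*
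- *a* balance *for each pattern in these menus, an integer of absolute value at most $mT+2n$;*
- *the status of every robot before the first and after the last event below $v$.*

The balance represents the number of slots counted below $v$ minus the number of requests made below $v$. An assignment of states is *valid* if it obeys the following rules.

1. At the root, all robots start at depots with a full battery and end at depots.
2. The two children of a node have the same menus, which include those of the node. The statuses concatenate. For each pattern, the balances of the children sum to that of the node, or to zero if its menu is not present at the node.
3. At a port, the statuses do not change. All balances are zero, except possibly one balance $-1$ for a pattern that the customer fits.
4. At step $t$, the statuses change by each robot recharging, starting a slot for which its SoC suffices, or continuing its slot. Every slot counted at $t$ has its pattern in a menu, and the balances are the numbers of these slots.

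States that violate rules 1, 3, or 4 are deleted in advance. The rules are local, but properness is not. We treat it by a linear program.

A *history* $\eta$ at $v$ lists states for the root and for both children of every proper ancestor of $v$, in accordance with rule 2. Siblings have the same histories. We introduce variables $y_{v,\eta}\ge0$.

Let $v_i^1,v_i^2$ be the children of the lowest common ancestor of the two ports of customer $i$. For a history $\eta$ at these nodes, consider the port below $v_i^a$. Let $x^a_{i,\eta}$ be the sum of its variables over the histories that extend $\eta$ and make a request there. The program is

$$\text{maximize}\quad \sum_i p_i\sum_\eta\big(x^1_{i,\eta}+x^2_{i,\eta}\big) \tag{2}$$

subject to

$$\sum_\eta y_{\mathrm{root},\eta}=1, \tag{3}$$

$$y_{v',\eta'}=y_{v'',\eta'},\qquad y_{v,\eta}=\sum_{\eta'\text{ extends }\eta}y_{v',\eta'}\qquad\text{for all }v\text{ with children }v',v'', \tag{4}$$

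$$x^1_{i,\eta}+x^2_{i,\eta}\le y_{v_i^1,\eta}\qquad\text{for all }i,\eta. \tag{5}$$

**Algorithm 1** (input: an instance and a menu size $K$)

1. Solve (2)–(5).
2. Draw the state of the root according to $y$.
3. At each inner node $v$ with history $\eta$, draw the history $\eta'$ of its children with probability $y_{v',\eta'}/y_{v,\eta}$. Continue independently in both subtrees.
4. Convert the resulting plan into tours.

**Lemma 2.** *Algorithm 1 can be derandomized to run in time $2^{O((m+K)\log^3N)}$. Its profit is at least $3/4$ of the value of every proper $K$-plan.*

**Theorem 1.** *For the problem of Section 3 and every $\varepsilon>0$, there are deterministic algorithms with*

*(a) ratio $4/3+\varepsilon$ and running time $2^{\mathrm{poly}(d,\,m,\,s,\,1/\varepsilon,\,\log N)}$;*

*(b) ratio $8/3+\varepsilon$ and running time $2^{\mathrm{poly}(d,\,m,\,1/\varepsilon,\,\log N)}$;*

*(c) ratio $1.9$ and running time $2^{\mathrm{poly}(d,\,s,\,\log N)}$;*

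*(d) ratio $3.2$ and running time $2^{\mathrm{poly}(d,\,\log N)}$.*

Both statements are proven in Appendix B.

## 5 A Matching Lower Bound

We now construct instances in which a customer can in effect be served only at the two ends of its window, and in which coordinating the two ends is NP-hard.

### 5.1 Preliminary Remarks

A label cover instance is a bipartite graph $(U,W,E)$ without isolated vertices, with disjoint alphabets $\Sigma_U,\Sigma_W$ and a map $\pi_e:\Sigma_U\to\Sigma_W$ for every edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ maps the label of $u$ to the label of $w$. We use the following consequence of the PCP theorem and parallel repetition [2, 9, 19].

*For every $\delta>0$, there are constant bounds on the alphabet sizes and the degrees for which it is NP-hard to distinguish instances where some labeling satisfies all edges (yes-instances) from instances where every labeling satisfies at most $\delta|E|$ edges (no-instances).*

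Number the labels of $\Sigma_U\cup\Sigma_W$ by $1,\dots,q$, and let $\nu=|U|+|W|$. Let $\Gamma$ be the degree bound times $2^{|\Sigma_W|}$. Define the constants
$$\Lambda=(\Gamma+2)(q+1),\qquad R=\lceil\Lambda/\delta\rceil .$$

A *parcel* is a triple $j=(r,e,\xi)$ with $r\in\{1,\dots,R\}$, $e\in E$, and $\xi\in\{0,1\}^{\Sigma_W}$. It *accepts* $\sigma\in\Sigma_U$ if $\xi(\pi_e(\sigma))=0$, and it accepts $\sigma\in\Sigma_W$ if $\xi(\sigma)=1$. Let $P$ be the number of parcels. Then $\nu\le2|E|\le P/R$.

We arrange a sequence of *steps*. First come $P$ left steps, one per parcel, sorted by the endpoint of $e$ in $U$ and then by $r$. Next come $P$ right steps, sorted by the endpoint in $W$ and then by $r$. The steps of one vertex form a *block*, and those of one vertex and one $r$ form a *sub-block*. A sub-block has at most $\Gamma$ steps. We insert one *transfer step* between consecutive blocks.

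Number all steps $1,\dots,Z$. Step $z$ leads from *index* $z-1$ to index $z$, and every index belongs to exactly one block. Note that $Z+1=2P+\nu\le3P$. Let $a_j$ and $b_j$ be the left and right step of parcel $j$.

Let $f$ take the values $P,\dots,1$ on the left steps and $1,\dots,P$ on the right steps, in order. Set
$$S=2P+2,\qquad L=(q+1)S,\qquad t_0=0,$$
$$t_z-t_{z-1}=\begin{cases}3L&\text{for a transfer step,}\\ 2L+2f(z)+1&\text{otherwise.}\end{cases}$$
All these differences lie in $(2L,3L]$.

### 5.2 Recursive Construction

Valuable appointments at the indices would force a robot to follow the steps, but their profit would dilute the gap. We therefore let each appointment be a small copy of a hard instance.

We define instances $\mathcal A_0,\mathcal A_1,\dots$ with zero service times. In $\mathcal A_g$, all travel times and window bounds are at most a number $X_g$. Instance $\mathcal A_0$ has one depot and one customer at distance 1, with window $[1,1]$ and profit $3\Lambda$. We set $X_0=2$.

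Given $\mathcal A_g$, let $\mu=2X_g$. Instance $\mathcal A_{g+1}$ has three parts.

- **Sites.** For each label $\sigma$, *site* $\sigma$ contains a copy of the depots of $\mathcal A_g$.
- **Checkpoints.** For each index $z$ and each label $\sigma$ in the alphabet of the vertex of its block, *checkpoint* $(z,\sigma)$ is a copy of the customers of $\mathcal A_g$ at site $\sigma$. Its windows are shifted by $\mu(t_z+\sigma S)$, and its profits are divided by $Z+1$. Edges within a site are as in $\mathcal A_g$. Edges between different sites have length $2L\mu$.
- **Parcels.** Each parcel $j$ is a customer outside all sites, with profit $1/P$ and window $[\mu(t_{a_j-1}+L),\ \mu(t_{b_j}-1)]$. Its distance to every depot of site $\sigma$ is
$$c(\sigma,j)=\begin{cases}\mu(L+f(a_j))&\text{if }j\text{ accepts }\sigma\in\Sigma_U,\\ \mu(L+f(b_j))&\text{if }j\text{ accepts }\sigma\in\Sigma_W,\\ \mu(L+P+1)&\text{otherwise.}\end{cases}$$

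We set $X_{g+1}=\mu(t_Z+L)$. In the final instance $\mathcal A_g$, we take $B=2X_g$ and $\alpha=1$, so recharging is never needed.

**Lemma 3.** *For a yes-instance, one robot can collect $3\Lambda+g$ in $\mathcal A_g$. For a no-instance, it collects at most $3\Lambda+(3/4+2\delta)g$.*

**Theorem 2.** *For every $\varepsilon>0$ and every fixed $m\ge1$, there is a constant $d$ such that approximating the problem with $d$ depots and $m$ robots within $4/3-\varepsilon$ is NP-hard. This holds with zero service times, a battery that never needs recharging, and polynomially bounded integer data.*

The proofs are given in Appendix C. Together with Theorem 1(a), we obtain the threshold.

**Corollary 1.** *Fix $m$ and $s$, and consider polynomially bounded integer data. Unless NP has quasi-polynomial algorithms, $4/3$ is the infimum of the ratios achievable in quasi-polynomial time for every fixed number of depots.*

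For $m=1$, the linear relaxation of the master problem in [20] has the value of the best single tour. Hence, the lower bound also applies to computing that value.

## 6 Conclusion

We determined the quasi-polynomial approximability of delivery robot routing with polynomially bounded integer data and few depots, robots, and distinct service times. The threshold is $4/3$. It is the same with and without recharging, since the algorithm handles the battery exactly and the lower bound does not use it. With few depots, constant ratios remain possible for arbitrary fleets and service times.

Several questions are open. We do not know whether the running time can be made polynomial, or what the thresholds are for large fleets and for arbitrary service times. Moreover, the number of depots in Theorem 2 grows as $\varepsilon$ decreases. A better ratio may therefore be possible for a specific small number, such as four or six.

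## Appendix A: Proof of Lemma 1

Suppose that we are given $m$ feasible slot sequences and a set $A$ of customers, each placed in its own slot, which it fits. Let $I(i)$ be the canonical interval of $i$ that contains its service start. By Observation 2, $p(A)\le\mathrm{OPT}$.

**Claim 1.** *Suppose that some customers of $A$ are declared* fixed*, at most $F$ for each interval $I(i)$, and that the others are colored with $G$ colors. Suppose also that the slots with the same color and the same depots $k,h$ are either all self-charging, or all ordinary with $\lambda$ a nondecreasing function of $\Delta$. Then there is a proper $K$-plan of value at least $p(A)-3\varepsilon\mathrm{OPT}$ with*
$$K=O\big(F+m+d^2G\,\varepsilon^{-2}\log(N/\varepsilon)\big).$$

*Proof.* Drop the customers with profit below $\varepsilon\max_ip_i/n$. This loses at most $\varepsilon\mathrm{OPT}$. Divide the others into $O(\varepsilon^{-1}\log(N/\varepsilon))$ profit classes, within which profits differ by a factor of at most $1+\varepsilon$.

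To *keep* a customer $i$ means to create a pattern with base $I(i)$ that contains only its slot, to mark the slot, and to assign $i$ to this pattern. We keep all fixed customers. We also keep every customer whose period is not contained in $I(i)$. For each interval and robot, there are at most two of the latter.

Group the remaining customers by $I(i)$, $k$, $h$, color, and profit class. Consider a group of size $g$ with interval $I$. If $g<1/\varepsilon$, keep all its customers. Otherwise, sort them by nonincreasing $\Delta$ and cut the list into chunks of $\lfloor\varepsilon g\rfloor$ customers, the last possibly smaller. There are at most $2/\varepsilon$ chunks. Drop the customers of the first chunk. This loses at most a fraction $\varepsilon(1+\varepsilon)\le2\varepsilon$ of the profit of the group.

For each later chunk, let $(\Delta,\lambda)$ be the original parameters of its first slot. Create the pattern with base $I$ that contains all slots $(k,h,t,\Delta,\lambda)$ whose period lies in $I$. Every customer of the chunk fits this pattern. The length and duration conditions follow from the sorting, and the service start lies in $I\subseteq[l_i,u_i]$. Assign these customers to the pattern.

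Take equally many slots of the preceding chunk, reduce their parameters to $(\Delta,\lambda)$ without changing their start times, and mark them. Such a reduction keeps a slot sequence feasible.

Every customer that was not dropped is now assigned to a pattern whose base is one of its canonical intervals. It requests this pattern from one port that lies in the parent of the base. Requests and marked slots are equal in number, so we have a proper plan. Each base has at most $F+2m$ patterns, plus at most $2/\varepsilon$ for each of its groups. ∎

For part (a), take an optimal solution as in Observation 1. Turn each trip into an ordinary slot with the same parameters, and color each customer by its service time. Since $\lambda=\Delta-\tau_i$, Claim 1 applies with $F=0$ and $G=s$.

For part (b), start from the same solution. Call a served customer $i$ *late* if its trip departs at time $l_i+B/\alpha$ or later, and *early* otherwise. One of the two sets has profit at least $\mathrm{OPT}/2$.

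**Claim 2.** *Claim 1 applies to the set of late customers with $F=0$ and $G=1$.*

*Proof.* Let trip $x$ depart with SoC $b_x$. We use the integer $t'_x=t_x-b_x/\alpha$, a quantity that also underlies Definition 4 of [20]. Replace the trip by a self-charging slot with start $t'_x$ and duration $\Delta_x+\lambda_x/\alpha$. The inequality
$$b_{x+1}\le b_x-\lambda_x+\alpha(t_{x+1}-t_x-\Delta_x)$$
gives $t'_{x+1}\ge t'_x+\Delta_x+\lambda_x/\alpha$. Thus, the periods are disjoint and in order. Delete the initial slots with $t'_x<0$.

The service start and the end of the trip move earlier by $(b_x-\lambda_x)/\alpha\ge0$. For a late customer $i$, we have $t'_x\ge l_i\ge0$. Its slot is therefore not deleted, and its new service start lies in its window. ∎

**Claim 3.** *Claim 1 applies to a set carrying at least a fraction $1-\varepsilon$ of the profit of the early customers, with $G=O(\varepsilon^{-1}\log N)$ and $F=O(mG/\varepsilon)$.*

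*Proof.* Turn all trips into ordinary slots. Cut each tour greedily into *segments*. A segment is a longest run of trips with total length at most $B/2$, or a single trip that is longer than $B/2$. Two consecutive segments have total length greater than $B/2$.

The *detour* of a trip is $\lambda-c_{k,h}$. Early customers with detour zero receive a separate color, and their slots remain unchanged. Every other early customer receives the color $a$ for which its detour lies in $[(1+\varepsilon)^a,(1+\varepsilon)^{a+1})$.

For each segment and each color $a$, list the early customers in time order and proceed as follows.

1. Declare the first $1/\varepsilon$ and the last $1/\varepsilon$ entries fixed.
2. Among the residue classes of positions modulo $1/\varepsilon$, choose one of least profit. Drop its customers, fixed or not, and lower $\lambda$ in their slots to $c_{k,h}$.
3. In the slots of the remaining customers that are not fixed, raise $\lambda$ to $c_{k,h}+\lfloor(1+\varepsilon)^{a+1}\rfloor$.

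Start times and durations do not change. At most a fraction $\varepsilon$ of the profit is lost. For the customers that are neither fixed nor dropped, $\lambda$ is determined by the color and the depots.

We verify (1). A raise adds at most $\varepsilon(1+\varepsilon)^a$, and a drop saves at least $(1+\varepsilon)^a$. A prefix of a list with $w\ge1$ raised entries has at least $w+1/\varepsilon$ entries. It thus has at least $\lfloor\varepsilon w+1\rfloor\ge\varepsilon w$ dropped entries. The same holds for suffixes. Hence, the total length of a prefix or suffix of a segment does not increase.

This proves (1) for every range of trips that is composed of such prefixes and suffixes. Any other range lies inside a segment with several trips. Its new length is at most $(1+\varepsilon)B/2\le B$, so (1) holds as well.

It remains to bound $F$. If $i$ is early and $I(i)=I$, its trip departs before $\min I+B/\alpha$ and serves $i$ no earlier than $\min I$. It therefore meets the time span from $\min I$ to $\min I+B/\alpha$. By (1), the original trips of one robot inside this span have total length at most $2B$. Thus, at most seven segments lie inside the span, and at most nine meet it. Each has at most $2G/\varepsilon$ fixed customers. ∎

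Claims 1 to 3 give a proper plan of value at least $(1-\varepsilon)\mathrm{OPT}/2-3\varepsilon\mathrm{OPT}$ with the stated $K$. This proves part (b). ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

**Claim 4.** *Every $K$-plan gives a valid assignment of states with the same requests, and conversely.*

*Proof.* Consider a pattern with base $I$. In a plan, all its marked slots are counted in $I$, and all its requests are made in the parent of $I$. Its balances at $I$ and at the sibling of $I$ therefore sum to zero, as rule 2 requires. The other rules are immediate.

Conversely, consider a valid assignment. By rule 2, the menu of $I$ is the same at all nodes below the parent of $I$, and the actions of rule 4 concatenate to feasible slot sequences. Each marked slot is counted exactly once. Rule 3 permits only the requests of Definition 3. Summing balances up to the parent of $I$ shows that each pattern with base $I$ has as many requests as marked slots. ∎

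*Proof of Lemma 2.* By Claim 4, a proper $K$-plan gives a 0–1 solution of (3)–(5) with the same value.

By (3), (4), and induction on the depth, Algorithm 1 produces history $\eta$ at node $v$ with probability $y_{v,\eta}$. It always produces a valid assignment.

Fix a customer $i$ and condition on a history $\eta$ at $v_i^1,v_i^2$ that has positive probability. The two ports then make requests independently, with probabilities $\beta_a=x^a_{i,\eta}/y_{v_i^1,\eta}$. Constraint (5) gives $\beta_1+\beta_2\le1$. The customer is therefore served with probability
$$\beta_1+\beta_2-\beta_1\beta_2\ \ge\ \beta_1+\beta_2-\tfrac14(\beta_1+\beta_2)^2\ \ge\ \tfrac34(\beta_1+\beta_2).$$
Summing over $\eta$ and $i$ shows that the expected profit is at least $3/4$ of (2).

A state contains $O(K\log N)$ patterns and balances and $2m$ statuses. A history contains $O(\log N)$ states. The linear program thus has size $2^{O((m+K)\log^3N)}$. Rule 4 is checked by enumerating $N^{O(m)}$ joint actions.

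After any initial set of draws, the conditional expected profit can be computed from $y$ by the same product formula. The method of conditional expectations makes the algorithm deterministic. ∎

*Proof of Theorem 1.* Lemmas 1 and 2 give profits of at least $\frac34(1-3\varepsilon)\mathrm{OPT}$ and $\frac34(\frac12-4\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ proves (a) and (b).

For (c) and (d), apply the single-robot algorithm $m$ times, each time to the customers not yet served. Suppose that it collects a fraction $\gamma$ of the single-robot optimum. If profit $p$ has been collected so far, some tour of an optimal solution still carries at least $(\mathrm{OPT}-p)/m$. This tour remains feasible when the served customers are replaced by empty trips. The final profit is therefore at least
$$\big(1-(1-\gamma/m)^m\big)\mathrm{OPT}\ge(1-e^{-\gamma})\mathrm{OPT}.$$
Since $1/(1-e^{-3/4})<1.9$ and $1/(1-e^{-3/8})<3.2$, a small constant $\varepsilon$ suffices. ∎

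## Appendix C: Proofs of Lemma 3 and Theorem 2

In $\mathcal A_{g+1}$, the word "parcel" refers only to the $P$ new customers. We have $L\mu\le c(\sigma,j)\le2L\mu$. A walk between two different sites or two different parcels therefore takes at least $2L\mu$. A walk between site $\sigma$ and parcel $j$ takes at least $c(\sigma,j)$. By induction on $g$, every edge is a shortest path, as Section 3 requires.

**Claim 5.** *For a yes-instance, $\mathcal A_g$ has a tour within $[0,X_g]$ with profit $3\Lambda+g$.*

*Proof.* This is clear for $g=0$. For the inductive step, fix a labeling that satisfies all edges. At each index $z$, let $\sigma$ be the label of the vertex of its block. The robot performs the shifted tour of $\mathcal A_g$ in checkpoint $(z,\sigma)$. These tours yield $3\Lambda+g$ in total.

In a transfer step, the time available for changing the site is at least $\mu(3L-qS)-X_g\ge2L\mu$.

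In any other step $z$, the robot is free at time $\mu(t_{z-1}+\sigma S)+X_g$. If the parcel of the step accepts $\sigma$, the robot serves it and returns to the depot at which the next checkpoint tour begins. This takes $2\mu(L+f(z))$, so it arrives in time. The service starts between $\mu(t_{z-1}+L)$ and $\mu(t_{z-1}+2L)\le\mu(t_z-1)$, which is inside the window. If the parcel does not accept $\sigma$, the robot moves directly to that depot.

Since every edge is satisfied, each parcel accepts exactly one of the labels of its two endpoints. All parcels are served once, which adds profit 1. ∎

Now consider a no-instance and a tour in $\mathcal A_{g+1}$. In the upper bound, we also allow tours to start at negative times.

Index $z$ is *attended at* $\sigma$ if the tour serves a customer of checkpoint $(z,\sigma)$. All checkpoints of one index lie in a time span shorter than $L\mu$, so $\sigma$ is unique. Let $\theta_z$ be the time of the first such service. If $z$ is unattended, set $\theta_z=\mu t_z$. In both cases,
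$$\mu t_z\le\theta_z<\mu(t_z+L).$$

A parcel is *served in step* $z$ if its service starts in $(\theta_{z-1},\theta_z]$. By its window, a served parcel $j$ is served in a step $z$ with $a_j\le z\le b_j$. At most two parcels are served in any step, because $\theta_z-\theta_{z-1}<4L\mu$.

A left or right step is *regular* if both its indices are attended at the same site. All other steps, including the transfer steps, are *irregular*. Let $Y$ be the number of unattended indices.

**Claim 6.** *There are at most $(q+1)(\nu+Y)$ irregular steps. If parcel $j$ is served in a regular step $z$ at site $\sigma$, then $z\in\{a_j,b_j\}$ and $j$ accepts $\sigma$.*

*Proof.* Let $z$ be a left or right step whose indices $z-1$ and $z$ are attended at $\sigma$ and $\sigma'$. Since $X_g<\mu$,
$$\theta_z-\theta_{z-1}<\mu\big(2L+2f(z)+2+(\sigma'-\sigma)S\big). \tag{6}$$
For $\sigma'<\sigma$, the right side is at most $2L\mu$, so the robot could not change the site. Hence, $\sigma'\ge\sigma$.

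A maximal run of attended indices within a block thus contains at most $q-1$ changes of site. There are at most $\nu+Y$ such runs. In addition, there are fewer than $\nu$ transfer steps and at most $2Y$ steps with an unattended index. The total is at most $(q+1)(\nu+Y)$.

Now let $\sigma'=\sigma$, and let $j$ be served in step $z$. Then $2c(\sigma,j)\le\theta_z-\theta_{z-1}$. Since $c(\sigma,j)$ is a multiple of $\mu$, inequality (6) gives $c(\sigma,j)\le\mu(L+f(z))$. Therefore, $j$ accepts $\sigma$.

If $z$ is a left step, then $f(a_j)\le f(z)$. As $f$ decreases on the left steps, $a_j\ge z$, and so $a_j=z$. If $z$ is a right step, then $f(b_j)\le f(z)$ gives $b_j\le z$, and so $b_j=z$. ∎

**Claim 7.** *The tour collects at most $3/4+2\delta+3\Lambda Y/(Z+1)$ from the parcels.*

*Proof.* Call a parcel *exceptional* if it is served in an irregular step, or if one of its two sub-blocks contains an irregular step. By Claim 6, at most
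$$(\Gamma+2)(q+1)(\nu+Y)=\Lambda(\nu+Y)$$
parcels are exceptional.

A sub-block without irregular steps is attended at a single site. For each $r$, these sites define a partial labeling, which we complete arbitrarily. By Claim 6, a served parcel $(r,e,\xi)$ that is not exceptional accepts the label of an endpoint of $e$ in labeling $r$.

If this labeling does not satisfy $e$, the two acceptance conditions concern different coordinates of $\xi$. Exactly $3/4$ of the vectors $\xi$ then meet at least one of them. At most a fraction $\delta$ of the edges is satisfied. The number of served parcels is therefore at most
$$(3/4+\delta)P+\Lambda(\nu+Y).$$
Divide by $P$ and use $\Lambda\nu\le\delta P$ and $Z+1\le3P$. ∎

*Proof of Lemma 3.* Claim 5 covers yes-instances. For no-instances, we prove the bound $V_g=3\Lambda+(3/4+2\delta)g$ by induction. It holds for $g=0$.

In $\mathcal A_{g+1}$, at most $X_g$ time passes between the first and the last service in one checkpoint. During this time, the robot can neither leave the site nor serve another checkpoint. Completed by a first and a last depot of the site, this part is a shifted tour of $\mathcal A_g$. It collects at most $V_g/(Z+1)$.

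With $\zeta=Y/(Z+1)$, Claim 7 and $V_g\ge3\Lambda$ bound the total profit by
$$(1-\zeta)V_g+3\Lambda\zeta+\tfrac34+2\delta\ \le\ V_g+\tfrac34+2\delta=V_{g+1}.\qquad∎$$

*Proof of Theorem 2.* Choose the constant $\delta$, and then the constant $g$, such that
$$\frac{3\Lambda+g}{3\Lambda+(3/4+2\delta)g}>\frac43-\varepsilon .$$
Instance $\mathcal A_g$ has $q^g$ depots, which is a constant. Each level multiplies the number of customers, the time bound, and the common denominator of the profits by a polynomial. Hence, $\mathcal A_g$ is constructed in polynomial time, and all data are polynomially bounded integers after scaling the profits. Lemma 3 proves the theorem for $m=1$.

For fixed $m>1$, take $m$ copies of $\mathcal A_g$ and give all edges between different copies the length $2X_g$. A robot can serve customers of only one copy. Both bounds of Lemma 3 are thus multiplied by $m$. ∎
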